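\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propos}{Proposition}
\newtheorem{corr}{Corollary}
\newtheorem{assume}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Law}{\mathcal L}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\ii}{\mathrm i}

\title{\bf An Elementary Proof of the Null Limit and Multiplier Calibration
for Weighted-Concordance $U$-Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Cai, Zhou and Ma test for a change in a sequence of dependent text
networks with a weighted-concordance operator (WCO) $U$-process. Their main
inferential result is that, when there is no change, the process converges to
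a Brownian bridge and a dependent Gaussian multiplier bootstrap reproduces the
limit. We give a short proof of both assertions, including the passage from
error-free to observed texts.

The proof rests on one classical sum of four-index moments. Together with a
one-line Cauchy--Schwarz inequality, this sum removes both the degenerate part
of the scan and the jackknife error of the bootstrap. It also gives tightness
and the convergence of one quadratic form, from which both Gaussian limits
follow. No limit theorem for mixing sequences, $U$-statistics or multipliers
is quoted. The argument needs less mixing than the original statement and
allows every diverging bandwidth of order $o(n)$.
\end{abstract}

\noindent{\it Keywords:} Absolute regularity; Brownian bridge; Change-point;
Multiplier bootstrap; U-statistics.

\section{Introduction}
\label{sec:intro}

Many change-point tests estimate a parameter on each side of a candidate
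boundary and maximize the difference over all boundaries. When the estimates
are $U$-statistics \citep{Hoeffding1948} and the observations are dependent,
such a test requires a functional limit theorem for the scan and a way of
estimating the limiting law.

\citet{Chen2026} build a test of this kind for time-ordered texts. Each text
yields one vector describing direct word co-occurrence and another describing
shared context, and the weighted-concordance operator (WCO) measures how the
two vary together. The test is justified by a null limit and its bootstrap
counterpart, which are Theorems~2 and~3 of their paper. This pair, with the
size statement in their Corollary~2, is the main result that we reprove. We
refer throughout to the original version, which allows unbounded kernels and
prints no proofs. A later revision treats bounded kernels and places its proofs
in a supplement that we have not examined.

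The closest published proof is that of \citet{BK2016} for real-valued kernels.
It has four separate components: an invariance principle for mixing sequences,
an almost sure bound for degenerate $U$-statistics, a dependent multiplier
central limit theorem, and a replacement argument for the jackknife
pseudo-observations.

Our simplification consists of three observations. First, the degenerate sums
need only be $o_p(n^{3/2})$ uniformly, while each has size $n$. With this much
room, the Cauchy--Schwarz inequality controls their maximum, and no dyadic
decomposition, truncation or coupling is needed. Second, the row sums that
enter this inequality also govern the jackknife errors, and the same inequality
removes those errors from the bootstrap. Third, the conditional variance of the
linearized bootstrap is the same kind of quadratic form that arises when the
characteristic function of the linearized scan is differentiated. One law of
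large numbers therefore identifies both limits.

Section~\ref{sec:background} reviews earlier arguments and credits the tools we
borrow. Section~\ref{sec:method} recalls the procedure,
Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclude}
discusses their scope. All proofs are in Section~\ref{sec:proof}.

\section{Background}
\label{sec:background}

\subsection{Dependent $U$-processes}

\citet{Yoshihara1976} showed how to bound moments of degenerate $U$-statistics
under absolute regularity by detaching the earliest or latest observation.
Later work supplies several ways of making such bounds uniform in the sample
size. \citet{DW2010} use dyadic chaining and subsequences, and
\citet[Proposition~2.3]{BK2016} combine their theorem with the invariance
principle of \citet{OY1972}. \citet{Giraudo2023} uses blocks and Berbee's
coupling. \citet{Giraudo2026} uses truncation, increment bounds and a
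logarithmic maximal inequality. These methods give sharper remainder rates or
require fewer moments than ours. The WCO theorem needs neither refinement.

\subsection{Dependent calibration}

The dependent wild bootstrap of \citet{Shao2010} has a lag-window estimator as
its conditional variance, and consistency of such estimators is classical
\citep{Andrews1991}. With Gaussian multipliers, as in \citet{DLLN2015} and
\citet{WW2024}, the covariance determines the conditional law.
\citet[Proposition~2.5]{BK2016} allow non-Gaussian multipliers. Their bandwidth
condition $\ell_n=O(n^{1/2-\epsilon})$, with
$(6+2\delta)^{-1}<\epsilon<1/2$, is the one adopted by \citet{Chen2026}.

\subsection{Sources of the present argument}

The decoupling inequality \eqref{eq:decouple} and the count in
Lemma~\ref{lem:four} are Yoshihara's; see also
\citet[Lemmas~4.1 and~4.4]{DW2010}. Lemma~\ref{lem:max} is a discrete form of
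the classical Agmon inequality $\sup|f|^2\le2\|f\|_{L^2}\|f'\|_{L^2}$ for
$f(0)=0$. The characteristic-function step follows \citet{Stein1972},
\citet{Tikhomirov1980} and especially \citet{Bolthausen1982}. We prove each of
these tools in the form needed. Our contribution is to show that they suffice
for the whole result.

\section{Methodology}
\label{sec:method}

\subsection{Weighted-concordance $U$-statistics}

The definitions in this section are those of \citet{Chen2026}, with matrices
stacked into vectors. Let $Z_i=(X_i,Y_i)\in\mathbb R^{d_X}\times\mathbb R^{d_Y}$
be the two views of the $i$th error-free, or oracle, text. Let $\widehat Z_i$ be
the observed views, which may depend on $n$. For $\beta,\gamma>0$ and
$d=d_Xd_Y$, the WCO kernel is
$$
h\{(x,y),(x',y')\}
=\operatorname{vec}\{\psi_\beta(x-x')\psi_\gamma(y-y')^\top\}\in\mathbb R^d,
$$
where $\psi_\beta(t)=|t|^\beta\operatorname{sign}(t)$ acts on each coordinate.
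Our proof applies to any symmetric measurable $\mathbb R^d$-valued kernel. Put
$h_{ij}=h(Z_i,Z_j)$ and $\widehat h_{ij}=h(\widehat Z_i,\widehat Z_j)$, and let
$U_{k:l}$ be the average of $\widehat h_{ij}$ over $k\le i<j\le l$. For a fixed
$\varepsilon\in(0,1/2)$, the scan and the test statistic are
$$
\mathbb D_n(k/n)=\frac{k(n-k)}{n^{3/2}}(U_{1:k}-U_{k+1:n})
\quad\text{and}\quad
T_n=\max_{n\varepsilon\le k\le n(1-\varepsilon)}\|\mathbb D_n(k/n)\|_{\Omega,q}.
$$
Here $\|x\|_{\Omega,q}=(\sum_a\omega_a|x_a|^q)^{1/q}$, with $q\ge1$ and fixed
nonnegative weights summing to one. We interpolate $\mathbb D_n$ linearly and
regard it, for large $n$, as an element of
$C([\varepsilon,1-\varepsilon];\mathbb R^d)$.

\subsection{The multiplier process}

Let $\xi_1,\ldots,\xi_n$ be centered, jointly Gaussian and independent of all
oracle and observed data, with $\E\xi_i\xi_j=\varpi(|i-j|/\ell_n)$ for a taper
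$\varpi$ and a bandwidth $\ell_n$. Define
$$
\widehat\eta_i=\frac2{n-1}\sum_{j\ne i}\widehat h_{ij}-2U_{1:n}
\quad\text{and}\quad
\mathbb D_n^*(k/n)=\frac1{\sqrt n}\Big(\sum_{i\le k}\xi_i\widehat\eta_i
-\frac kn\sum_{i\le n}\xi_i\widehat\eta_i\Big).
$$
Thus $\widehat\eta_i$ is twice the jackknife projection. Interpolate linearly
again and set
$T_n^*=\sup_{u\in[\varepsilon,1-\varepsilon]}\|\mathbb D_n^*(u)\|_{\Omega,q}$.
A star on $\E$, $\Prob$ or the law $\Law$ means conditioning on the data.

\section{Theoretical Properties}
\label{sec:theory}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a
random vector, and $\|\cdot\|_\infty$ for the uniform norm of a path. Constants
$C$ do not depend on $n$ or on time indices.

\subsection{Oracle process and assumptions}

Let $\beta_Z(r)$ be the absolute-regularity coefficient between
$\sigma(Z_i:i\le0)$ and $\sigma(Z_i:i\ge r)$. Let $Z'$ be an independent copy of
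$Z_0$.

\begin{assume}[Stationary null]
\label{assume:null}
The sequence $(Z_i)_{i\in\mathbb Z}$ is strictly stationary, with a law that
does not depend on $n$. For some $p=4+\delta>4$,
$$
\sup_{i,j}\|h_{ij}\|_p+\|h(Z_0,Z')\|_p<\infty
\quad\text{and}\quad
\sum_{r\ge1}r\,\beta_Z(r)^{\delta/(4+\delta)}<\infty.
$$
\end{assume}

\begin{assume}[Representation error]
\label{assume:error}
The observed inputs satisfy $\sum_{i\ne j\le n}|\widehat h_{ij}-h_{ij}|^2=o_p(n)$.
\end{assume}

\begin{assume}[Multiplier bandwidth]
\label{assume:band}
The taper $\varpi$ is continuous at zero, vanishes outside $[-1,1]$, and
satisfies $|\varpi|\le\varpi(0)=1$. Moreover, $\ell_n\to\infty$ and
$\ell_n/n\to0$.
\end{assume}

Assumption~\ref{assume:error} is automatic when $\widehat Z_i=Z_i$. This covers
the oracle process, and also the case in which the observed texts are
themselves the target. For the remaining case, \citet{Chen2026} assume that
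perturbing the inputs by at most $r$ changes the kernel by at most
$C\omega_{\mathcal W}(r)^2$ in mean square. They then require
$\sqrt n\,\omega_{\mathcal W}(r_n)\to0$, where
$r_n=\max_{i\le n}(|\widehat X_i-X_i|+|\widehat Y_i-Y_i|)$.

\begin{propos}[Comparison of assumptions]
\label{prop:compare}
Assumptions 1, 4 and 5 of \citet{Chen2026} imply our
Assumption~\ref{assume:null}. Together with
$\sqrt n\,\omega_{\mathcal W}(r_n)\to_p0$, they imply our
Assumption~\ref{assume:error}. Their Assumption 7 implies our
Assumption~\ref{assume:band}.
\end{propos}

The theorems below therefore contain both the oracle and the observed forms of
the original statements. Assumption~\ref{assume:null} is in force from now on.

\subsection{Two elementary inequalities}

Put $\theta=\E h(Z_0,Z')$ and $\eta(z)=2\{\E h(z,Z')-\theta\}$. The Hoeffding
decomposition
\begin{equation}
h(z,z')=\theta+\tfrac12\{\eta(z)+\eta(z')\}+g(z,z')
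\label{eq:hoeffding}
\end{equation}
defines a symmetric kernel $g$, and $\E\eta(Z')=\E g(z,Z')=0$ for almost every
$z$. Write $\eta_i=\eta(Z_i)$ and $g_{ij}=g(Z_i,Z_j)$. Set $a_0=1$ and
$a_r=\beta_Z(r)^{1-4/p}$ for $r\ge1$. This sequence is nonincreasing, and
Assumption~\ref{assume:null} gives
\begin{equation}
\sum_{r,s\ge0}a_{r\vee s}=\sum_{r\ge0}(2r+1)a_r<\infty,
\quad\text{hence}\quad a_r=O(r^{-2}).
\label{eq:summable}
\end{equation}

\begin{lemma}[Four-index bound]
\label{lem:four}
Let $x_i=v_i^\top\eta_i$, where the $v_i$ are deterministic and uniformly
bounded. Then $|\E x_ix_j|\le Ca_{|i-j|}$. If the indices $i,j,k,l$ are sorted
as $t_1\le t_2\le t_3\le t_4$, with outer gaps $r=t_2-t_1$ and $s=t_4-t_3$, then
$$
R_{ijkl}:=|\E g_{ij}^\top g_{kl}|+|\E x_ix_jx_kx_l|+|\E x_ix_j\,\E x_kx_l|
\le Ca_{r\vee s}.
$$
Consequently, for every finite set $I$ of integers,
\begin{equation}
\sum_{i,j,k,l\in I}R_{ijkl}\le C|I|^2.
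\label{eq:four}
\end{equation}
\end{lemma}

The terms in \eqref{eq:four} are nonnegative, so the bound holds for any
subcollection of quadruples. In particular, it controls both factors in the
next inequality when the $y_i$ are row sums of $(g_{ij})$.

\begin{lemma}[Maximum of partial sums]
\label{lem:max}
For any square-integrable random vectors $y_1,\ldots,y_n$ with partial sums
$S_k$,
$$
\E\max_{k\le n}|S_k|^2
\le2\sqrt n\,\Big(\max_{k\le n}\E|S_k|^2\Big)^{1/2}
\Big(\sum_{i\le n}\E|y_i|^2\Big)^{1/2}.
$$
\end{lemma}

Lemma~\ref{lem:max} assumes nothing about dependence, so it also applies
conditionally on the data.

\subsection{Null limit of the weighted-concordance process}

Define the polygonal partial-sum process on $[0,1]$ and the bridge map by
$$
L_n(u)=\sqrt n\int_0^u\eta_{\lceil nt\rceil}\,dt
\quad\text{and}\quad
(\Phi f)(u)=f(u)-uf(1).
$$
We restrict $\Phi f$ to $[\varepsilon,1-\varepsilon]$. By Lemma~\ref{lem:four},
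$\Sigma=\sum_{r\in\mathbb Z}\E\eta_0\eta_r^\top$ converges absolutely and is the
limiting covariance of $L_n(1)$. It is the matrix $\Sigma$ of \citet{Chen2026},
whose factor four is absorbed in $\eta$. Let $\mathbb W$ be a Brownian motion
with covariance $\Sigma$, possibly singular, and put
$\mathbb B_\Sigma=\Phi\mathbb W$.

\begin{lemma}[Linearization and jackknife error]
\label{lem:linear}
Under Assumption~\ref{assume:error},
$$
\|\mathbb D_n-\Phi L_n\|_\infty\longrightarrow_p0
\quad\text{and}\quad
\sum_{i\le n}|\widehat\eta_i-\eta_i|^2=O_p(1).
$$
\end{lemma}

After Lemma~\ref{lem:linear}, only linear statistics remain. To describe their
finite-dimensional laws, fix a functional $\Lambda(f)=\sum_mc_m^\top f(u_m)$
with finitely many $c_m\in\mathbb R^d$ and $u_m\in[0,1]$. Let
$v(t)=\sum_mc_m\mathbf1\{t\le u_m\}$, let $v_i$ be the average of $v$ over
$((i-1)/n,i/n]$, and put $x_i=v_i^\top\eta_i$. Then
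\begin{equation}
\Lambda(L_n)=\frac1{\sqrt n}\sum_{i\le n}x_i
\quad\text{and}\quad
\sigma^2:=\operatorname{Var}\Lambda(\mathbb W)=\int_0^1v(t)^\top\Sigma v(t)\,dt.
\label{eq:functional}
\end{equation}

\begin{lemma}[Quadratic form]
\label{lem:quad}
Let $w$ be continuous at zero, vanish outside $[-1,1]$, and satisfy
$|w|\le w(0)=1$. If $b=b_n\to\infty$ and $b/n\to0$, then
$$
Q_n(w,b):=\frac1n\sum_{i,j\le n}w(|i-j|/b)\,x_ix_j
\longrightarrow\sigma^2\quad\text{in }L^2.
$$
\end{lemma}

Lemma~\ref{lem:quad} is used twice. The rectangular window gives the null limit,
and the window $\varpi$ gives the bootstrap limit.

\begin{theorem}[Null limit]
\label{theorem:null}
Under Assumptions~\ref{assume:null} and~\ref{assume:error},
$\mathbb D_n\Rightarrow\mathbb B_\Sigma$ in
$C([\varepsilon,1-\varepsilon];\mathbb R^d)$, and
$$
T_n\Rightarrow T:=\sup_{u\in[\varepsilon,1-\varepsilon]}
\|\mathbb B_\Sigma(u)\|_{\Omega,q}.
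$$
\end{theorem}

\subsection{Dependent multiplier calibration}

Let $\dBL$ be the bounded-Lipschitz distance between laws of continuous paths,
defined by $1$-Lipschitz test functions with values in $[-1,1]$.

\begin{theorem}[Multiplier validity]
\label{theorem:boot}
Under Assumptions~\ref{assume:null}--\ref{assume:band},
$$
\dBL\{\Law^*(\mathbb D_n^*),\Law(\mathbb B_\Sigma)\}\longrightarrow_p0.
$$
If the distribution function $F$ of $T$ is continuous, then also
$$
\sup_{z\in\mathbb R}|\Prob^*(T_n^*\le z)-\Prob(T_n\le z)|\longrightarrow_p0.
$$
\end{theorem}

The further condition $\ell_n\omega_{\mathcal W}(r_n)^2\to0$ in the original
statement does not have to be imposed separately.

\begin{corr}[Asymptotic size]
\label{corr:size}
Under the conditions of Theorem~\ref{theorem:boot}, with $F$ continuous, fix
$\alpha_0\in(0,1)$. Let $c_n^*$ be the conditional $(1-\alpha_0)$ quantile of
$T_n^*$, or the empirical quantile of $B_n\to\infty$ conditionally independent
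replications. Then $\Prob(T_n>c_n^*)\to\alpha_0$.
\end{corr}

\section{Conclusion}
\label{sec:conclude}

The null theory of the WCO test follows from Yoshihara's decoupling and
four-index count, a Cauchy--Schwarz bound for partial sums, and one quadratic
form. The scan and its bootstrap share all of these estimates. As by-products,
the weight $r^2$ in the original mixing condition is reduced to $r$, and the
bandwidth may be any diverging sequence of order $o(n)$.

Two features of the original theorem make this economy possible. The kernel has
more than four moments, and the multipliers are Gaussian. We do not recover the
weaker moment conditions of \citet{Giraudo2023,Giraudo2026} or the non-Gaussian
multipliers of \citet{BK2016}. The graph perturbation bounds and the
single-change results of \citet{Chen2026} are separate statements, which we
neither use nor reprove.

\section{Detailed Proof}
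\label{sec:proof}

Besides the basic facts of weak convergence, the two theorems use two textbook
results. \emph{Kolmogorov's criterion} says that continuous processes $f_n$ on
$[0,1]$ with $f_n(0)=0$ and $\E|f_n(u)-f_n(u')|^4\le C|u-u'|^2$ are tight
\citep[Theorem~12.3]{Billingsley1968}. \emph{P\'olya's theorem} says that
pointwise convergence of distribution functions to a continuous distribution
function is uniform. Its proof compares values on a finite grid, so it also
holds for convergence in probability.

\subsection{The four lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:four}]
Take two finite groups of the $Z_i$, the second starting at least $r\ge1$ steps
after the first ends. Let $\mu$ be their joint law and $\nu$ the product of the
two group laws. The measure $|\mu-\nu|$ has mass at most $2\beta_Z(r)$ and is
bounded by $\mu+\nu$. H\"older's inequality therefore gives
\begin{equation}
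\Big|\int G\,d\mu-\int G\,d\nu\Big|\le\int|G|\,d|\mu-\nu|
\le2a_r\|G\|_{L^{p/4}(\mu+\nu)}.
\label{eq:decouple}
\end{equation}
By Jensen's inequality, $\eta_i$, $g_{ij}$ and $g(Z_i,Z')$ are bounded in $L^p$.
The last norm in \eqref{eq:decouple} is thus at most $C$ whenever $G$ is a
product of at most four such factors. In particular,
$|\E x_ix_j|\le Ca_{|i-j|}$.

The bound $R_{ijkl}\le Ca_0$ follows from the moments alone. If
$r=t_2-t_1\ge1$, the variable $Z_{t_1}$ occurs exactly once in
$g_{ij}^\top g_{kl}$ and in $x_ix_jx_kx_l$. Making it independent of the other
variables turns both expectations into zero, so both are at most $Ca_r$ in
absolute value. In $\E x_ix_j\,\E x_kx_l$, the partner of $t_1$ is at distance
at least $r$, which gives the same bound. Hence $R_{ijkl}\le Ca_r$, and the same
argument with $t_4$ gives $R_{ijkl}\le Ca_s$. Finally, each value of
$(t_2,t_3,r,s)$ comes from at most $24$ quadruples, so \eqref{eq:summable}
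yields \eqref{eq:four}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
With $S_0=0$, we have $|S_k|^2=\sum_{i\le k}y_i^\top(S_i+S_{i-1})$. Therefore
$$
\E\max_k|S_k|^2\le\sum_{i\le n}\E\{|y_i|(|S_i|+|S_{i-1}|)\}
\le2\max_k\|S_k\|_2\sum_{i\le n}\|y_i\|_2,
$$
and the last sum is at most $(n\sum_i\E|y_i|^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
For deterministic sets $J_i\subset\{1,\ldots,n\}\setminus\{i\}$, put
$y_i=\sum_{j\in J_i}g_{ij}$. When expanded, each of $\E|y_1+\cdots+y_k|^2$ and
$\sum_i\E|y_i|^2$ is a sum of terms $\E g_{ij}^\top g_{i'j'}$ in which no
quadruple is repeated. Both are at most $Cn^2$ by \eqref{eq:four}, so
Lemma~\ref{lem:max} gives
$$
\E\max_k|y_1+\cdots+y_k|^2\le Cn^{5/2}=o(n^3).
$$
Define $\widehat y_i$ in the same way from
$\widehat g_{ij}=g_{ij}+\widehat h_{ij}-h_{ij}$. Assumption~\ref{assume:error}
and the Cauchy--Schwarz inequality give $\sum_i|\widehat y_i-y_i|^2=o_p(n^2)$,
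and then $\sum_i|\widehat y_i-y_i|=o_p(n^{3/2})$. Hence
\begin{equation}
\max_k|\widehat y_1+\cdots+\widehat y_k|=o_p(n^{3/2})
\quad\text{and}\quad
\sum_{i\le n}|\widehat y_i|^2=O_p(n^2).
\label{eq:rows}
\end{equation}

By \eqref{eq:hoeffding}, $\widehat h_{ij}=\theta+(\eta_i+\eta_j)/2+\widehat g_{ij}$.
Substitution in the scan gives
$$
(\mathbb D_n-\Phi L_n)(k/n)=\frac2{n^{3/2}}
\Big(\frac{n-k}{k-1}\sum_{1\le j<i\le k}\widehat g_{ij}
-\frac k{n-k-1}\sum_{k<i<j\le n}\widehat g_{ij}\Big).
$$
For large $n$, the two ratios are bounded over
$\lfloor n\varepsilon\rfloor\le k\le\lceil n(1-\varepsilon)\rceil$. The first
sum is $\sum_{i\le k}\widehat y_i$ with $J_i=\{j:j<i\}$, and the second is
$\sum_{i>k}\widehat y_i$ with $J_i=\{j:j>i\}$. Both paths are linear between
grid points, so \eqref{eq:rows} proves the first claim.

Now take $J_i=\{j:j\ne i\}$ and put $\zeta_i=(2\widehat y_i-\eta_i)/(n-1)$. The
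quantity $2(n-1)^{-1}\sum_{j\ne i}\widehat h_{ij}$ equals $\eta_i+\zeta_i$ plus a
term that does not depend on $i$, and its average over $i$ is $2U_{1:n}$.
Writing bars for averages over $i$, we obtain
$\widehat\eta_i-\eta_i=-\bar\eta+\zeta_i-\bar\zeta$. Thus
$$
\sum_i|\widehat\eta_i-\eta_i|^2\le n|\bar\eta|^2+\sum_i|\zeta_i|^2=O_p(1),
$$
by \eqref{eq:rows} and the bound $n\E|\bar\eta|^2\le C\sum_ra_r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Grouping the terms by lag gives
$$
\E Q_n=\sum_{r\in\mathbb Z}w(|r|/b)\,\frac1n
\sum_{i:\,1\le i,\,i+r\le n}v_i^\top\E(\eta_0\eta_r^\top)v_{i+r}.
$$
The $r$th term is bounded by $Ca_{|r|}$. Since $v$ is a step function, this term
tends to $\int_0^1v^\top\E(\eta_0\eta_r^\top)v\,dt$. Dominated convergence gives
$\E Q_n\to\sigma^2$.

The variance of $Q_n$ is at most $n^{-2}\sum|\operatorname{Cov}(x_ix_j,x_kx_l)|$,
summed over $|i-j|\le b$ and $|k-l|\le b$. Each term is at most $Ca_{r\vee s}$ by
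Lemma~\ref{lem:four}. There are at most $n(b+1)$ choices of $(t_2,t_3)$ with
$t_3-t_2\le b$. For every other choice, neither pair can straddle the middle
gap. One pair then lies on each side of it, and \eqref{eq:decouple} also bounds
the term by $Ca_{\lceil b\rceil}$. Therefore
$$
\operatorname{Var}Q_n\le C\sum_{r,s\ge0}
\Big\{\frac{b+1}n\,a_{r\vee s}+\min(a_{r\vee s},a_{\lceil b\rceil})\Big\},
$$
which tends to zero by \eqref{eq:summable} and dominated convergence.
\end{proof}

\subsection{The two theorems}

\begin{proof}[Proof of Theorem~\ref{theorem:null}]
Applied to each coordinate, \eqref{eq:four} gives
$\|\sum_{i\in I}\eta_i\|_4\le C|I|^{1/2}$. Thus
$\|L_n(u)-L_n(u')\|_4\le C|u-u'|^{1/2}$ at grid points. The bound extends within
a cell by linearity, and then to all $u,u'$ by splitting the increment into at
most three pieces. By Kolmogorov's criterion, $(L_n)$ is tight.

For the finite-dimensional laws, use the notation of \eqref{eq:functional} and
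set
$$
b=\lceil n^{1/3}\rceil,\qquad N=\Lambda(L_n),\qquad
N_j=\frac1{\sqrt n}\sum_{1\le k\le n,\ |k-j|\le b}x_k,\qquad
\varphi_n(t)=\E e^{\ii tN}.
$$
Then $n^{-1/2}\sum_jx_jN_j$ is the form $Q_n=Q_n(\mathbf1_{[-1,1]},b)$. Taylor's
formula gives
$$
\big|e^{\ii tN}-e^{\ii t(N-N_j)}-\ii tN_je^{\ii tN}\big|\le t^2N_j^2.
$$
Inserting this in $\varphi_n'(t)=\ii n^{-1/2}\sum_j\E x_je^{\ii tN}$, we get
\begin{equation}
\big|\varphi_n'(t)+t\,\E(Q_ne^{\ii tN})\big|
\le\frac1{\sqrt n}\sum_{j\le n}
\Big\{\big|\E x_je^{\ii t(N-N_j)}\big|+t^2\|x_j\|_2\|N_j\|_4^2\Big\}.
\label{eq:stein}
\end{equation}
By \eqref{eq:four}, $\|N_j\|_4^2\le Cb/n$. Also $e^{\ii t(N-N_j)}=A_-A_+$, where
$|A_\pm|=1$, the factor $A_-$ depends on times before $j-b$, and $A_+$ depends on
times after $j+b$. Two applications of \eqref{eq:decouple} give
$|\E A_-x_jA_+|\le|\E A_-x_j|+Ca_b\le Ca_b$. The right side of \eqref{eq:stein}
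is therefore at most $C(\sqrt n\,a_b+t^2b/\sqrt n)\le C(1+t^2)n^{-1/6}$.

By Lemma~\ref{lem:quad}, $\varphi_n'(t)+\sigma^2t\varphi_n(t)\to0$ uniformly on
bounded intervals. Multiplying by $e^{\sigma^2t^2/2}$ and integrating from zero
gives $\varphi_n(t)\to e^{-\sigma^2t^2/2}$. Thus
$\Lambda(L_n)\Rightarrow\Lambda(\mathbb W)$ for every $\Lambda$, and tightness
gives $L_n\Rightarrow\mathbb W$. Lemma~\ref{lem:linear} now yields
$\mathbb D_n\Rightarrow\mathbb B_\Sigma$. Finally, $T_n$ differs from
$\sup_u\|\mathbb D_n(u)\|_{\Omega,q}$ by at most the modulus of continuity of
$\mathbb D_n$ at $1/n$. This is $o_p(1)$ by tightness, so $T_n\Rightarrow T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:boot}]
Define $L_n^*$ as $L_n$, with $\xi_i\eta_i$ in place of $\eta_i$, and put
$e_i=\widehat\eta_i-\eta_i$. For every $k$,
$$
\E^*\Big|\sum_{i\le k}\xi_ie_i\Big|^2\le\sum_{|i-j|\le\ell_n}|e_i||e_j|
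\le(2\ell_n+1)\sum_{i\le n}|e_i|^2.
$$
Apply Lemma~\ref{lem:max} conditionally to $y_i=\xi_ie_i$. Since $\Phi$ is
$2$-Lipschitz, Lemma~\ref{lem:linear} gives
\begin{equation}
\E^*\|\mathbb D_n^*-\Phi L_n^*\|_\infty^2
\le8\Big(\frac{2\ell_n+1}n\Big)^{1/2}\sum_{i\le n}|e_i|^2\longrightarrow_p0.
\label{eq:replace}
\end{equation}
It remains to compare $L_n^*$ with $\mathbb W$.

The multipliers are independent of the data and satisfy
$|\E\xi_i\xi_j\xi_k\xi_l|\le3$. Hence \eqref{eq:four} gives
$\|\sum_{i\in I}\xi_i\eta_i\|_4\le C|I|^{1/2}$, and $(L_n^*)$ is unconditionally
tight, exactly as $(L_n)$ was.

Given the data, $L_n^*$ is centered Gaussian, and $\Lambda(L_n^*)$ has variance
$Q_n(\varpi,\ell_n)$. By Lemma~\ref{lem:quad} and polarization, the conditional
covariance matrix of $L_n^*$ at any finite set of times converges in probability
to that of $\mathbb W$. A centered Gaussian law depends continuously on its
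covariance matrix. So, if $\pi_M$ denotes linear interpolation from the points
$0,1/M,\ldots,1$, then
$\dBL\{\Law^*(\pi_ML_n^*),\Law(\pi_M\mathbb W)\}\to_p0$ for each $M$. As
$\dBL\le2$, the triangle inequality gives
$$
\limsup_n\E\,\dBL\{\Law^*(L_n^*),\Law(\mathbb W)\}
\le\sup_n\E(2\wedge\|L_n^*-\pi_ML_n^*\|_\infty)
+\E(2\wedge\|\mathbb W-\pi_M\mathbb W\|_\infty).
$$
The right side tends to zero as $M\to\infty$ by tightness, because
$\pi_Mf\to f$ uniformly over compact sets of paths. Applying $\Phi$ and using
\eqref{eq:replace} proves the first assertion.

The map $f\mapsto\sup_u\|f(u)\|_{\Omega,q}$ is Lipschitz. If $F$ is continuous,
it follows that $\Prob^*(T_n^*\le z)\to_pF(z)$ for every $z$, while
$\Prob(T_n\le z)\to F(z)$ by Theorem~\ref{theorem:null}. P\'olya's theorem makes
both limits uniform in $z$.
\end{proof}

\subsection{Size and comparison of assumptions}

\begin{proof}[Proof of Corollary~\ref{corr:size}]
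Let $F_n^*$ be the conditional or empirical distribution function that defines
$c_n^*$. At each point, the empirical version differs from the conditional one
by at most $1/B_n$ in mean square. In both cases, therefore,
$\sup_z|F_n^*(z)-F(z)|\to_p0$. Since $F_n^*(c_n^*-)\le1-\alpha_0\le F_n^*(c_n^*)$,
we get $F(c_n^*)\to_p1-\alpha_0$. Also $F(T_n)$ converges in law to the uniform
distribution on $[0,1]$. The claim follows from
$$
\{F(T_n)>F(c_n^*)\}\subset\{T_n>c_n^*\}\subset\{F(T_n)\ge F(c_n^*)\}.
$$
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
In \citet{Chen2026}, $Z_i$ is a measurable function of the $i$th term of a
driving sequence whose coefficients satisfy
$\sum_rr^2\beta(r)^{\delta/(4+\delta)}<\infty$. These coefficients bound
$\beta_Z(r)$. Stationarity and the moment bounds are assumed there, and
$h_{ii}=0$ for the WCO kernel. This gives Assumption~\ref{assume:null}. Their
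taper is positive definite, hence bounded by $\varpi(0)=1$. It is also Lipschitz
at zero and supported on $[-1,1]$, and their bandwidth diverges and is
$o(\sqrt n)$. This gives Assumption~\ref{assume:band}.

For Assumption~\ref{assume:error}, choose constants $\tau_n\to0$ such that $r_n$
belongs to $\{r\ge0:\sqrt n\,\omega_{\mathcal W}(r)\le\tau_n\}$ with probability
tending to one. Taking a sufficiently large deterministic element $s_n$ of this
set, we have $\Prob(r_n\le s_n)\to1$. The inputs that equal $\widehat Z_i$ on
$\{r_n\le s_n\}$ and $Z_i$ elsewhere are perturbations of size at most $s_n$.
Therefore
$$
\E\Big[\mathbf1\{r_n\le s_n\}\,\frac1n\sum_{i\ne j}|\widehat h_{ij}-h_{ij}|^2\Big]
\le Cn\,\omega_{\mathcal W}(s_n)^2\le C\tau_n^2\longrightarrow0,
$$
and Markov's inequality completes the proof.
\end{proof}

\end{document}
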